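# Polynomial bounds on the control energy of positive definite bilinear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly stable symmetric linear network with a fixed number of control nodes needs exponentially large energy to reach some unit states. This paper shows that one bilinear input removes this barrier for a broad class of discrete-time networks. We consider a positive definite network matrix, a symmetric modulation pattern of any rank, and a separate additive input. Under an accessibility rank condition, every unit state can be reached exactly with bounded inputs. The time and energy are polynomial in the number of nodes, the inverse of the smallest eigenvalue of the network matrix, and the logarithm of an inverse accessibility margin. For rational weights, the last quantity can be replaced by their bit length. The rank condition holds for generic weights on every connected graph with self-loops and every nonempty set of modulated links, including a single link. When the modulated link is the self-loop of the control node, we find the exact order of the worst-case energy: it is the logarithm of the energy of the linear network. When few links are modulated, these savings necessarily involve exponentially large transients.

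## I. Introduction

An actuator can influence a network by injecting a signal at a node or by changing the strength of a link. For large symmetric networks, actuators of the first kind are ineffective, because a fixed number of them must spend exponential energy to reach certain states. It is natural to expect the same when a few links can also be tuned, since each tunable link seems to act as one more injected signal. This paper shows otherwise. The signal injected through a link is proportional to the state, so the network can amplify it. The difficulty is to remove the amplified motion afterwards and leave exactly the desired state behind.

### Literature review

Yan et al. [2] and Pasqualetti, Zampieri and Bullo [3] study how control energy scales in linear networks. For a symmetric network with $n$ nodes, $m$ control nodes and spectral radius $\rho<1$, the worst-case energy is at least $(1-\rho^2)\rho^{-2(\lceil n/m\rceil-1)}$ [3, Corollary 3.2]. Li et al. [4] report large savings in temporal networks, where the whole network switches and the switching carries no cost.

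Zhao and Cortés [1] ask whether bilinear inputs help. They bound the energy from below by a reachability Gramian when the inputs are small, and conclude that symmetric networks remain difficult to control when finitely many links are modulated. Redmann [5] obtains, in continuous time, a Gramian estimate valid for inputs of any size. Both are lower bounds on the energy. Work on the existence of steering inputs treats special structures, such as rank-one modulation [6], [7] or identity drift [8]. We know of no earlier polynomial upper bound on the energy for general modulation patterns.

Our proof draws on three established ideas:

- Lie-algebraic accessibility in discrete time [9];
- the passage from controlled chains to exact trajectories [10];
- almost invariant projectors with exponentially small errors in adiabatic theory [11].

Adiabatic passage is also a known tool in quantum control [12]. Our dynamics are not unitary and the modes we follow are not dominant, so errors can grow exponentially. We prove the adiabatic estimates needed for this setting.

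### Statement of contributions

Our main contribution is Theorem 1. Let the network matrix satisfy $\sigma I\le A\le I$, let the modulation pattern $F$ be symmetric and normalized, and suppose that $(A,F)$ has accessibility margin $\delta>0$. With one bilinear input and one separate additive input, every unit state is reachable with time and energy at most
$$\Big(\frac n\sigma\log_2\big(2+\tfrac1\delta\big)\Big)^{C},$$
where $C$ is an absolute constant. We assume nothing about eigenvalue gaps, the rank of $F$, or the location of the control node. The exponent is large and we do not optimize it.

Our second contribution is to verify the hypothesis. We give an algebraic criterion for accessibility and show that it is generic on every connected graph with self-loops, for every nonempty set of modulated links. We also bound $\log(1/\delta)$ by a polynomial in $n$ and the bit length of rational weights.

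Our third contribution concerns stable positive definite networks in which the self-loop of the control node is modulated. If $\lambda>0$ is the smallest eigenvalue of the linear Gramian, the worst-case energy falls from $1/\lambda$ to order $\log(1+1/\lambda)$. The constants depend only on the extreme eigenvalues of $A$.

### Organization

Section II states the problem. Section III studies accessibility, and Section IV develops estimates for slowly varying modulation. Section V proves the main theorem. Section VI gives lower bounds, the exact order for a self-loop, and limitations. Section VII concludes.

### Notation

Vector norms are Euclidean and matrix norms are spectral. The canonical vectors are $e_i$. For a matrix $J$ we write $s(J)=\lambda_{\min}(JJ^\top)^{1/2}$. An exponent $O(1)$ denotes an absolute constant. A link is an undirected edge or a self-loop.

## II. Problem Formulation

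Consider the network
$$x(k+1)=\big(A+v(k)F\big)x(k)+b\,u(k),\tag{1}$$
with state in $\mathbb R^n$, $n\ge2$, and independent scalar inputs $u$ and $v$. Additional inputs can be set to zero, so our upper bounds also apply when more are available. Unless stated otherwise, $A$ and $F$ are symmetric and
$$0<\sigma I\le A\le I,\qquad \tfrac12\le\|F\|\le1,\qquad\|b\|=1.\tag{2}$$
Lazy diffusion on an undirected graph is a typical source of such matrices $A$.

Let $E(x_f)$ be the infimum of $\sum_k\big(u(k)^2+v(k)^2\big)$ over finite input sequences that steer the origin to $x_f$. Both inputs are thus charged. Our aim is to estimate the worst-case energy
$$\mathcal E=\sup_{\|x_f\|=1}E(x_f).$$
If $v$ is held at zero and $\|A\|<1$, this quantity equals $1/\lambda_{\min}(\mathcal W_1)$, where $\mathcal W_1=\sum_{k\ge0}A^kbb^\top A^k$.

## III. Accessibility Margin

This section introduces the rank condition and shows that it makes very small states cheap to reach. Set $L=n^4$ and $D(v)=A+vF$. For $\mathbf v\in\mathbb R^L$, let
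$$\Phi(\mathbf v)=D(v_L)\cdots D(v_1).$$
Let $J(\mathbf v)$ be the $n^2\times L$ Jacobian of $\operatorname{vec}\Phi$, and let $\Delta=\det(JJ^\top)$. The polynomial $\Delta$ has degree at most $2n^2$ in each $v_j$.

**Definition 1** *(Accessibility margin).* The margin of $(A,F)$ is
$$\delta=\max_{\mathbf v\in[-1,1]^L}s(J(\mathbf v)).$$
The pair is *accessible* if $\delta>0$, or equivalently $\Delta\not\equiv0$. In that case we write
$$\Lambda=\frac n\sigma\log_2\Big(2+\frac1\delta\Big).$$

**Proposition 1** *(Criterion for accessibility and size of the margin).*

(i) Suppose that $A$ and $F$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$, and that $A^{-1}F$ has a simple nonzero eigenvalue. Then $(A,F)$ is accessible. The second condition holds whenever $F$ has exactly one positive eigenvalue, counted with multiplicity.

(ii) If $(A,F)$ is accessible and its entries are integer multiples of $1/Q$ for an integer $Q\ge2$, then $\log_2(1/\delta)\le n^{O(1)}\log_2Q$.

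*Proof.* (i) For $|v|<\sigma$, put $Y(v)=D(v)^{-1}F$, and let $\mathfrak g_1$ be the span of these matrices. The spaces
$$\mathfrak g_{l+1}=\mathfrak g_1+\sum_{|v|<\sigma}D(v)^{-1}\mathfrak g_lD(v)$$
increase and stabilize at $\mathfrak g=\mathfrak g_{n^2}$. We first show that $\mathfrak g=\mathfrak{gl}_n(\mathbb R)$.

The matrix $A^{-1}F$ is similar to $A^{-1/2}FA^{-1/2}$, which is symmetric and has the inertia of $F$. This proves the last assertion of (i). In terms of the spectral projectors $\Pi_\lambda$ of $A^{-1}F$, we have $Y(v)=\sum_\lambda\lambda(1+v\lambda)^{-1}\Pi_\lambda$. Hence $\mathfrak g_1$ contains a rank-one projector $\Pi$.

Consider the Lie algebra $\mathfrak n=\{X:[X,\mathfrak g]\subseteq\mathfrak g\}$. Differentiating $D(v)^{-1}\mathfrak gD(v)=\mathfrak g$ gives $\mathfrak g_1\subseteq\mathfrak n$. Conjugation by $A$ is diagonalizable with positive eigenvalues, so its logarithm also preserves $\mathfrak g$. Thus $\log A\in\mathfrak n$. Since $\mathfrak n$ contains $\log A$ and $A^{-1}F$, it acts irreducibly on $\mathbb R^n$.

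Choose a basis in which $\Pi=e_1e_1^\top$. Under $X\mapsto[\Pi,X]$, the algebra $\mathfrak n$ splits into block diagonal matrices, matrices $ye_1^\top$, and matrices $e_1y^\top$, where $y_1=0$. Let $U=\{y:y_1=0,\ ye_1^\top\in\mathfrak n\}$. Each of the three parts preserves $\mathbb Re_1\oplus U$. For a block diagonal $X$, this follows from $[X,ye_1^\top]=(Xy-X_{11}y)e_1^\top$. Irreducibility gives $\dim U=n-1$, and the same argument applies to the transposed algebra.

The matrices $e_ie_1^\top$ and $e_1e_i^\top$ generate $\mathfrak{gl}_n$, so $\mathfrak n=\mathfrak{gl}_n$. Therefore $\mathfrak g$ is an ideal. It contains $\Pi$, which is neither scalar nor traceless, so $\mathfrak g=\mathfrak{gl}_n$.

Now $\Phi^{-1}\partial_j\Phi=\Phi_{j-1}^{-1}Y(v_j)\Phi_{j-1}$, where $\Phi_{j-1}$ is the product of the first $j-1$ factors. Suppose these matrices do not yet span $\mathfrak{gl}_n$ for a given prefix of inputs in $(-\sigma,\sigma)$. Since $\mathfrak g_{n^2}=\mathfrak{gl}_n$, some continuation of length at most $n^2$ enlarges their span. At most $n^2$ such continuations give full rank.

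(ii) The nonzero polynomial $\Delta$ cannot vanish on the whole grid $(n^{-2}\mathbb Z\cap[-1,1])^L$. At a grid point, the entries of $J$ are multiples of $(Qn^2)^{-L}$. Hence $\Delta\ge(Qn^2)^{-2n^2L}$ at some grid point. Conclude with $s(J)^2\ge\Delta/\|J\|^{2n^2-2}$ and $\|J\|\le\sqrt{nL}\,2^L$. ∎

**Lemma 1** *(Reaching small states).* If $(A,F)$ is accessible, every $x$ is reachable from the origin in $nL+1$ steps, with $|v(k)|\le\sigma/2$ and $\big(\sum_ku(k)^2\big)^{1/2}\le2^{\Lambda^{O(1)}}\|x\|$.

*Proof.* For a unit vector $p$, the function $p^\top\Phi(\mathbf v)b$ is affine in each variable, and its gradient has norm at least $\delta$ somewhere in $[-1,1]^L$. Its modulus therefore reaches $\delta/\sqrt L$ on that cube. Rescaling one variable at a time, it reaches $\delta(\sigma/2)^L/\sqrt L$ on $[-\sigma/2,\sigma/2]^L$. On this smaller cube, the singular values of $\Phi$ lie in $[(\sigma/2)^L,2^L]$.

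We can thus choose such products $\Phi^{(1)},\dots,\Phi^{(n)}$ successively so that each $y_i=\Phi^{(1)}\cdots\Phi^{(i)}b$ is at distance at least $\delta(\sigma/2)^{nL}/\sqrt L$ from the span of its predecessors. Since $\|y_i\|\le2^{nL}$, the matrix $[y_1\ \cdots\ y_n]$ has an inverse of norm at most $2^{\Lambda^{O(1)}}$. Apply the blocks in the order $n,\dots,1$, and inject $u_ib$ immediately before block $i$. The final state is $\sum_iu_iy_i$. ∎

## IV. Slowly Varying Modulation

We now construct approximate projectors that a slow modulation transports with exponentially small error. Fix
$$M=\frac{200}\sigma,\quad\beta=\frac\sigma{100n},\quad\gamma=\frac{\sigma\beta}{12n},\quad h=\frac\gamma{100},\quad\kappa=\frac hM.$$
Let $H(v)=vF-A$, with eigenvalues $\theta_1(v)\ge\dots\ge\theta_n(v)$, and set $\theta_{n+1}=-\infty$. The eigenvalues are 1-Lipschitz in $v$. We consider schedules
$$v_k=\sum_{i=0}^{L-1}\alpha_ie^{-ik/T},\qquad\sum_{i\ge1}|\alpha_i|\le M,\qquad\|H(v_k)\|\le\frac M2\quad(k\ge0).\tag{3}$$
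For an integer $N\ge1$, we impose the slowness condition
$$T\ge\frac{8n^2M^2LN}{\kappa h^2}.\tag{4}$$
It implies $|v_{k+1}-v_k|\le ML/T\le h/(2N)$.

Write $H_k=H(v_k)$ and $\Psi(l,k)=H_{l-1}\cdots H_k$, with $\Psi(k,k)=I$. For a polynomial $r(z)=\sum_jr_jz^j$ with scalar or matrix coefficients, define
$$r[k]=\sum_jr_j\Psi(k+j,k),\qquad r(H_k)=\sum_jr_jH_k^j.$$
Let $U_k(\varrho)$ be the closed complex $\varrho$-neighborhood of the spectrum of $H_k$, and let $\|r\|_{k,\varrho}$ be the maximum of $\|r(z)\|$ on it. Finally, set
$$\mathcal D_kr(z)=\sum_j(v_{k+j}-v_k)r_jz^j=\sum_{i\ge1}\alpha_ie^{-ik/T}\big(r(e^{-i/T}z)-r(z)\big).\tag{5}$$

**Lemma 2** *(Polynomial calculus along a slow schedule).* Under (3) and (4), every $r$ of degree at most $N$ satisfies
$$\|r[k]-r(H_k)\|\le\kappa\|r\|_{k,2h}.$$
In particular, $\|r[k]\|\le2\|r\|_{k,2h}$ for scalar $r$.

*Proof.* Let $\phi_i$ be orthonormal eigenvectors of $H_k$, with eigenvalues $\theta_i$. Then $r(H_k)=\sum_ir(\theta_i)\phi_i\phi_i^\top$, and
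$$r(z)=r(H_k)+\tilde r(z)(zI-H_k),\qquad\tilde r(z)=\sum_i\frac{r(z)-r(\theta_i)}{z-\theta_i}\phi_i\phi_i^\top.$$
Since $H_{k+j}-H_k=(v_{k+j}-v_k)F$, it follows that
$$r[k]=r(H_k)+(\mathcal Tr)[k],\qquad\mathcal Tr=(\mathcal D_k\tilde r)F.\tag{6}$$

For $h\le\varrho\le2h$, the maximum principle gives $\|\tilde r\|_{k,\varrho}\le(2n/h)\|r\|_{k,\varrho}$. On these neighborhoods, $|e^{-i/T}z-z|\le ML/T\le h/(2N)$. Cauchy's estimate applied to (5) therefore gives
$$\|\mathcal Tr\|_{k,\varrho-h/N}\le M\cdot\frac{ML}T\cdot\frac{2N}h\cdot\frac{2n}h\,\|r\|_{k,\varrho}\le\frac\kappa{2n}\|r\|_{k,\varrho}.$$
The operator $\mathcal T$ lowers the degree, so iterating (6) yields $r[k]-r(H_k)=\sum_{j=1}^N(\mathcal T^jr)(H_k)$. The $j$th term has norm at most $n(\kappa/2n)^j\|r\|_{k,2h}$, and summing proves the first claim. The second follows because $H_k$ is symmetric. ∎

Call $(k,d)$ *separated* if $\theta_d(v_k)-\theta_{d+1}(v_k)\ge\gamma/2$. In that case, let $\Pi_{k,d}$ be the orthogonal projector onto the first $d$ eigenvectors of $H_k$.

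**Lemma 3** *(Almost invariant projectors).* For $0<\eta\le\kappa$ there is $N_0\le\big((n/\sigma)\log(1/\eta)\big)^{O(1)}$ with the following property. If (3) and (4) hold with $N\ge N_0$, there are real matrices $P_{k,d}$ such that

(a) $\|P_{k,d}-\Pi_{k,d}\|\le2\kappa$;

(b) $\|P_{k+1,d}H_k-H_kP_{k,d}\|\le\eta$;

(c) $\|P_{k,d'}P_{k,d}-P_{k,d}\|\le\eta$ for $d\le d'$,

whenever the pairs involved are separated.

*Proof.* For a separated pair, put $c=\theta_d(v_k)-\gamma/4$ and
$$q_m(z)=\frac{\int_{-1}^{(z-c)/(4M)}(1-t^2)^m\,dt}{\int_{-1}^1(1-t^2)^m\,dt}.$$
The denominator is at least $2/(m+1)$. Let $\chi$ be the indicator of $\{\operatorname{Re}z>c\}$.

For $z\in U_k(4h)$, the point $w=(z-c)/(4M)$ satisfies $|w|\le1/2$, $|\operatorname{Re}w|\ge g:=\gamma/(20M)$, and $|\operatorname{Im}w|\le|\operatorname{Re}w|/2$. Join the nearer of $\pm1$ to $w$ by a horizontal segment followed by a vertical one. This path has length at most 2, and $|1-t^2|^2\le1-g^2$ along it. Hence
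$$|q_m-\chi|\le\varepsilon_m:=(m+1)e^{-mg^2/2}\quad\text{on }U_k(4h).\tag{7}$$
Expanding the integral about $t=0$ shows that the coefficients of $q_m$ satisfy
$$\sum_j|q_{m,j}|M^j\le\frac12+\frac{m+1}4\Big(\frac54\Big)^m\le2^m.\tag{8}$$

Let $\varepsilon=\eta/(30M)$. Choose $m\ge1$ with $\varepsilon_m\le\varepsilon$, and then $m'$ with $4(2m+1)2^m\varepsilon_{m'}\le\varepsilon$. We can do so with $N_0=2m+2m'+2$ of the stated size. Put $q=q_m$, $\hat q=q_{m'}$ and $P_{k,d}=q[k]$. Lemma 2 and (7) give (a).

For any scalar polynomial $r$,
$$r[l+1]H_l-H_lr[l]=F\,(\mathcal D_lr)[l].\tag{9}$$
Let $k\le l\le k+N$ and $z\in U_l(2h)$. Then $z$ and all the points $e^{-i/T}z$ lie in one disc of $U_k(4h)$, on which $\chi$ is constant. By (5), (7) and Lemma 2, the norm of (9) is at most $4M\varepsilon$ for $r=q$, and at most $4M\varepsilon_{m'}$ for $r=\hat q$. Also $\|P_{k+1,d}-q[k+1]\|\le4\varepsilon$, because the two polynomials approximate the same indicator on $U_{k+1}(2h)$. This proves (b).

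For (c), write $P_{k,d'}=p[k]$. Telescoping (9) gives, for $j\le N$,
$$\|\hat q[k+j]\Psi(k+j,k)-\Psi(k+j,k)\hat q[k]\|\le4jM^j\varepsilon_{m'}.$$
Since $(p\hat q)[k]=\sum_jp_j\hat q[k+j]\Psi(k+j,k)$, estimate (8) yields $\|p[k]\hat q[k]-(p\hat q)[k]\|\le\varepsilon$. On $U_k(2h)$ we have $|q-\hat q|\le2\varepsilon$ and, because $d\le d'$, also $|p\hat q-q|\le4\varepsilon$. Lemma 2 now gives
$$\|p[k]q[k]-q[k]\|\le2\cdot4\varepsilon+\varepsilon+8\varepsilon\le\eta.\qquad∎$$

## V. Polynomial Bound on the Minimum Input Energy

We are ready for the main result. The idea is best seen backward in time. We end the schedule where the eigenvalue of $H(v)$ closest to zero is positive, so that a slightly perturbed target is drawn into the positive spectral subspace. Increasing $v$ then carries that subspace to large eigenvalues, where the backward trajectory contracts. This produces an approximate trajectory from a tiny state to the target, and accessibility makes it exact.

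**Theorem 1** *(Polynomial time and energy).* There is an absolute constant $C$ with the following property. Let $A$ and $F$ be symmetric, let (2) hold, and let $(A,F)$ be accessible. For every $x_f\in\mathbb R^n$ and $\mu>0$, system (1) can be steered from the origin exactly to $x_f$ in at most
$$\Lambda^C+\log_2(1+\|x_f\|/\mu)$$
steps, with $|v(k)|\le100/\sigma$ and $\sum_ku(k)^2\le\mu^2$. In particular, $\mathcal E\le\Lambda^{O(1)}$.

*Proof.* Replacing $F$ by $-F$ if necessary, assume $\lambda_{\max}(F)\ge1/2$. This does not change $\delta$. We find an even $T\le\Lambda^{O(1)}$ such that each $x_f\ne0$ has a representation
$$x_f=H(w_{T-1})\cdots H(w_0)x_0,\qquad|w_k|\le\frac{100}\sigma,\qquad\|x_0\|\le2^{-T}\|x_f\|.\tag{10}$$
Since $H(v)=-D(-v)$, this describes a trajectory of (1) with $u=0$. The theorem follows by applying (10) repeatedly until Lemma 1 reaches the initial state within the budget $\mu$.

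Let $K\ge3$ be an integer and put $\eta=(\gamma/8M)^{K+1}$. Let $N=\max(N_0,K)$, with $N_0$ from Lemma 3, and let $T$ be a multiple of $2L$ satisfying (4). We fix $K$ and $T$ in Step 5.

*Step 1: the schedule.* For $v>0$, the function $\psi_i(v)=(\theta_i(v)+\sigma)/v$ is the $i$th eigenvalue of $F-(A-\sigma I)/v$, so it is nondecreasing. Consequently $\theta_i$ has at most one positive zero $\nu_i$. Set $\nu_i=\infty$ if there is none. Then
$$\theta_i(v)\ge\sigma\Big(\frac v{\nu_i}-1\Big)\ \text{ for }v\ge\nu_i,\qquad\theta_i(v)\le\sigma\Big(\frac v{\nu_i}-1\Big)\ \text{ for }0<v\le\nu_i.\tag{11}$$

We have $\nu_1\le2$, because $\theta_1(0)<0\le\theta_1(2)$. Let $d$ be the least index with $\nu_{d+1}\ge\nu_d+1/n$. Then $\nu_d<3$. Put $\nu=\nu_d+\beta$. By (11),
$$\theta_d(\nu)\ge\sigma\beta/3,\qquad\theta_{d+1}(v)\le-24\beta\ \text{ for }|v-\nu|\le\beta/2.\tag{12}$$

Define a nominal schedule and a small perturbation of it:
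$$\bar v_k=\nu+\frac{16\nu}\sigma\big(e^{1-k/T}-1\big),\qquad v_k=\bar v_k+\sum_{i=0}^{L-1}a_ie^{-ik/T},\qquad|a_i|\le\frac\kappa L.$$
Then $|v_k|\le87/\sigma$ and (3) holds. Steps 1–3 are valid for every such $a$.

Set $d_T=d$. Going backward, let $d_k$ be the least index $i\ge d_{k+1}$ with $\theta_i(\bar v_k)-\theta_{i+1}(\bar v_k)\ge\gamma$. All pairs $(k,d_k)$ and $(k,d_{k+1})$ are separated.

As $k$ decreases from $T$, the value $\bar v_k$ increases from $\nu$. The index increases fewer than $n$ times, and each unit increase lowers $\psi$ by at most $\gamma/\nu$. Hence
$$\psi_{d_k}(\bar v_k)\ge\psi_d(\nu)-\frac{n\gamma}\nu\ge\frac{\sigma+\sigma\beta/4}\nu.$$
Using $e^t-1\ge t$ and $|v_k-\bar v_k|\le\kappa$, we obtain
$$\theta_{d_k}(v_k)\ge\gamma+16\,\frac{T-k}T,\qquad0\le k\le T.\tag{13}$$

In Steps 2 and 3 we construct vectors $x_0,\dots,x_T=x_f$ such that
$$\|H_kx_k-x_{k+1}\|\le2^{1-K}\|x_{k+1}\|,\qquad\|x_0\|\le2^{-T}\|x_f\|.\tag{14}$$
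The first inequality implies $\|x_{k+1}\|\le M\|x_k\|$.

*Step 2: entering the positive subspace.* For $T-K\le k\le T$, both $v_k$ and $\bar v_k$ are within $2h$ of $\nu$. By (12) and (13), $d_k=d$ and $\|H_k^{-1}\|\le1/\gamma$ on this range.

For a nonzero solution of $y_{k+1}=H_ky_k$, symmetry gives
$$\|y_k\|^2=y_k^\top H_{k-1}y_{k-1}\le\|H_{k-1}y_k\|\,\|y_{k-1}\|.$$
Therefore
$$\frac{\|y_k\|}{\|y_{k-1}\|}\le\frac{\|y_{k+1}\|}{\|y_k\|}+|v_k-v_{k-1}|.$$
Take $y_T$ to be a unit eigenvector of $H_{T-1}$ for $\theta_d(v_{T-1})\le\beta+2h$. All $K$ ratios are then at most $2\beta$. Thus, for one choice of sign in $x'=x_f\pm2^{-K}\|x_f\|y_T$, the vectors $x_k=\Psi(T,k)^{-1}x'$ satisfy
$$(4\beta)^{-K}\|x_f\|\le\|x_{T-K}\|\le2\gamma^{-K}\|x_f\|.\tag{15}$$

Let $z_k=(I-P_{k,d})x_k$. Lemma 3(a) and (c) give $\|\Pi_{k,d}z_k\|\le2\kappa\|z_k\|+\eta\|x_k\|$. By (12), $\|H_kz_k\|\ge24\beta\|(I-\Pi_{k,d})z_k\|$. Together with Lemma 3(b), these imply
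$$\|z_{k+1}\|\ge16\beta\|z_k\|-2\eta\|x_k\|.$$
Iterate this inequality, using $\|z_T\|\le4\|x_f\|$, $\|x_{T-K+j}\|\le M^j\|x_{T-K}\|$ and (15). We get
$$\frac{\|z_{T-K}\|}{\|x_{T-K}\|}\le4^{1-K}+2K\eta\Big(\frac M\beta\Big)^K\le2^{-K}.$$
Now reset $x_T=x_f$. The first inequality of (14) holds for $k\ge T-K$, and at $k=T-K$ we have
$$\|(I-P_{k,d_k})x_k\|\le2^{-K}\|x_k\|.\tag{16}$$

*Step 3: following the subspace backward.* Suppose (16) holds at $k+1$. Write
$$P^+=P_{k+1,d_{k+1}},\quad P=P_{k,d_{k+1}},\quad\Pi=\Pi_{k+1,d_{k+1}},\quad\theta=\theta_{d_{k+1}}(v_{k+1})\ge\gamma.$$
The matrix $G=P^+H_k+M(I-P^+)$ is within $4h$ of the symmetric matrix $\Pi H_{k+1}+M(I-\Pi)\ge\theta I$. Hence $\|G^{-1}\|\le1.1/\theta$. Define
$$y=G^{-1}x_{k+1},\qquad x_k=Py.$$
Both vectors have norm at most $2\|x_{k+1}\|/\theta$.

Lemma 3 gives $\|P^+G-H_kP\|\le3M\eta$, so
$$\|H_kx_k-P^+x_{k+1}\|\le\frac{6M\eta}\gamma\|x_{k+1}\|\le2^{-K}\|x_{k+1}\|.$$
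With (16) at $k+1$, this proves the first inequality of (14) at $k$. Since $d_k\ge d_{k+1}$, Lemma 3(c) gives
$$\|(I-P_{k,d_k})x_k\|\le\eta\|y\|\le\frac{2M\eta}\gamma\|x_k\|,$$
which restores (16) at $k$.

Finally, (13) and (15) give
$$\frac{\|x_0\|}{\|x_f\|}\le2\gamma^{-K}\prod_{t=K}^{T-1}\frac T{8t}\le16\gamma^{-K}\frac{T^T}{8^TT!}\le16\gamma^{-K}\Big(\frac e8\Big)^T\le2^{-T},$$
where we used $T\ge8K/h^2$. This completes (14).

*Step 4: making every window accessible.* Divide time into windows of length $L$. For the window starting at $k$, let $\mathbf v^{(k)}=-(v_k,\dots,v_{k+L-1})$. The map $a\mapsto\mathbf v^{(k)}$ is an affine bijection of $\mathbb R^L$. Its linear part is a Vandermonde matrix up to sign, with nodes in $[e^{-1},1]$ that are at least $1/(3T)$ apart.

By Lagrange interpolation, a maximizer in Definition 1 has its preimage in $[-R,R]^L$, where $R=LM(6T)^L$. The polynomial $a\mapsto\Delta(\mathbf v^{(k)})$ therefore reaches $\delta^{2n^2}$ on this cube. Its degree is at most $2n^2L$.

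We use the Brudnyi–Ganzburg inequality [13]: for a real polynomial $p$ of degree at most $j$, a convex body $\mathcal C\subset\mathbb R^L$, and a subset $S\subseteq\mathcal C$ of positive measure,
$$\sup_{\mathcal C}|p|\le\big(4L|\mathcal C|/|S|\big)^j\sup_S|p|.$$
It shows that the inequality
$$\Delta(\mathbf v^{(k)})\le\tfrac12\,\delta^{2n^2}\big(8LT(RL/\kappa)^L\big)^{-2n^2L}$$
holds on less than a fraction $1/(2T)$ of the cube $|a_i|\le\kappa/L$. We can thus fix an $a$ for which it fails in every window. Since $\|J(\mathbf v^{(k)})\|\le\sqrt{nL}\,M^L$, there is an absolute constant $C_1$ such that every window satisfies
$$s\big(J(\mathbf v^{(k)})\big)\ge\delta_1:=T^{-\Lambda^{C_1}}.\tag{17}$$

*Step 5: removing the errors.* In the window starting at $k$, consider
$$f(\zeta)=H(v_{k+L-1}+\zeta_L)\cdots H(v_k+\zeta_1)x_k.$$
Any vector $y$ equals $Xx_k$ for a matrix $X$ of Frobenius norm $\|y\|/\|x_k\|$. By (17), $f'(0)$ has a right inverse $Z$ with $\|Z\|\le1/(\delta_1\|x_k\|)$.

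Put $\Gamma=LM^L$. The remainder $\mathcal R(\zeta)=f(\zeta)-f(0)-f'(0)\zeta$ has norm at most $\Gamma\|\zeta\|^2\|x_k\|$ for $\|\zeta\|\le1$. Also, (14) gives $\|x_{k+L}-f(0)\|\le\Gamma2^{1-K}\|x_k\|$.

Let $K$ be the least integer with $2^K\ge8\Gamma^2/\delta_1^2$. The map
$$\zeta\mapsto Z\big(x_{k+L}-f(0)-\mathcal R(\zeta)\big)$$
then sends the closed ball of radius $\delta_1/(2\Gamma)$ into itself. By Brouwer's theorem it has a fixed point, and there $f(\zeta)=x_{k+L}$. Concatenating the corrected windows gives (10).

It remains to check that the parameters are compatible. Our choice has $K\le\Lambda^{O(1)}\log T$, and hence $N\le(\Lambda\log T)^{O(1)}$. Condition (4) therefore follows from an inequality of the form $T\ge(\Lambda\log T)^{O(1)}$. This holds for a multiple $T$ of $2L$ with $T\le\Lambda^{O(1)}$. ∎

**Remark 1** *(Arbitrary initial states).* If $\|A\|<1$, the same energy bound holds from any initial state. Wait with zero input until the state is sufficiently small, and cancel its remaining contribution with the additive inputs of Lemma 1. •

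The next result shows that neither the graph nor the choice of links is an obstruction.

**Corollary 1** *(Rational and generic weights).* Assume (2), and let the entries of the symmetric matrices $A$ and $F$ be integer multiples of $1/Q$ for an integer $Q\ge2$.

(i) If $(A,F)$ is accessible, then $\mathcal E\le\big((n/\sigma)\log_2Q\big)^{O(1)}$ for every unit vector $b$.

(ii) Fix a connected graph with a self-loop at every node, and a nonempty set $S$ of its links. Draw the weights of $A$ on the graph and of $F$ on $S$ independently, each uniformly from a set of at least $n^7$ values. Then $(A,F)$ is accessible with probability at least $1-2/n$.

*Proof.* Part (i) combines Theorem 1 and Proposition 1(ii).

For (ii), each coefficient of $\Delta$ is a polynomial of degree at most $2n^6$ in the weights. By the Schwartz–Zippel lemma, it suffices to exhibit one accessible choice of real weights, with zero weights allowed.

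Give one link of $S$ weight one in $F$, and the others weight zero. Then $F$ has exactly one positive eigenvalue, with eigenvector $f=e_i$ or $f=e_i+e_j$. A common invariant subspace of $A$ and $F$, or its orthogonal complement, must contain $f$. By Proposition 1(i), it suffices to make $(A,f)$ controllable.

Start with distinct diagonal weights on the support of $f$, and add the other nodes one at a time. Attach a new node to an existing neighbor $l$ with weight $\epsilon$. Give it a self-weight $c$ outside the current spectrum such that $f^\top(cI-A)^{-1}e_l\ne0$. Such a $c$ exists by controllability of the current pair. For small $\epsilon\ne0$, the enlarged matrix has simple eigenvalues and no eigenvector orthogonal to $f$, so controllability persists. A final shift and rescaling give $0<A\le I$. ∎

**Example 1** *(Line network with one tunable edge).* For $n\ge3$, let $a_{ii}=0.5$ and $a_{i,i\pm1}=0.2$, with all other entries zero. Let $F=e_1e_2^\top+e_2e_1^\top$. The spectrum of $A$ lies in $(0.1,0.9)$.

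The algebra generated by $A$ and $F$ contains $F^2A(I-F^2)=0.2\,e_2e_3^\top$ and its transpose. It therefore contains $e_2e_2^\top$ and $e_1e_1^\top$. Since $(A,e_1)$ is controllable, Proposition 1(i) applies. Thus $\mathcal E\le n^{O(1)}$ for every choice of control node. Without the tunable edge, the energy is at least $0.19\cdot0.9^{-2(n-1)}$ by [3]. •

## VI. The Gramian on a Logarithmic Scale

This section examines how far the energy can be reduced. Assume $\rho=\|A\|<1$, and put $\alpha^2=(1-\rho^2)/2$. The reachability Gramian of $(A,\alpha F,b)$, in the sense of [1], solves
$$\mathcal W=A\mathcal WA+\alpha^2F\mathcal WF+bb^\top,\qquad\|\mathcal W\|\le\alpha^{-2}.\tag{18}$$
The following bound combines a discrete-time form of Redmann's estimate [5, Corollary 4.2] with the rank argument of [3].

**Proposition 2** *(Logarithmic lower bound).* If $F$ has rank $r$ and $j=\lceil n/(r+1)\rceil-1$, then
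$$\mathcal E\ge\alpha^2\log\big(1+1/\lambda_{\min}(\mathcal W)\big)\ge\alpha^2\log\big(1+\alpha^2\rho^{-2j}\big).$$

*Proof.* Suppose $xx^\top\le c\mathcal W$. By (18) and Cauchy–Schwarz, the next state satisfies the same inequality with constant $c^+=c+cv^2/\alpha^2+u^2$. Since $1+c^+\le(1+c)e^{(u^2+v^2)/\alpha^2}$, induction gives
$$x_fx_f^\top\le\big(e^{E(x_f)/\alpha^2}-1\big)\mathcal W$$
for every reachable $x_f$. This proves the first inequality.

Next, $\mathcal W=\sum_kA^kXA^k$, where $X=\alpha^2F\mathcal WF+bb^\top$ has norm at most 2. There is a unit vector $p$ orthogonal to $A^k(\operatorname{Im}F+\mathbb Rb)$ for all $k<j$. For this vector, $p^\top\mathcal Wp\le\rho^{2j}/\alpha^2$. ∎

For fixed $\rho$ and a fixed number of modulated links, the energy thus grows at least linearly in $n$. For a self-loop at the control node, the Gramian bound gives the correct order.

**Theorem 2** *(Exact order for one self-loop).* Let $A$ be symmetric with $0<\sigma I\le A$ and $\|A\|=\rho<1$. Let $\|b\|=1$, $F=bb^\top$ and $\lambda=\lambda_{\min}(\mathcal W_1)>0$. There are positive constants $c_1,c_2$, depending only on $\sigma$ and $\rho$, such that
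$$c_1\log(1+1/\lambda)\le\mathcal E\le c_2\log(1+1/\lambda).$$
The upper bound is achieved with $|v(k)|\le7$.

*Proof.* Here $X\le2bb^\top$, so $\mathcal W\le2\mathcal W_1$. Proposition 2 gives the lower bound.

For the upper bound, put $\ell=\log(1+1/\lambda)\ge\log(2-\rho^2)$. Implicit constants in this proof depend on $\sigma$ and $\rho$. Choose $N=O(\ell)$ with $\rho^{2N}/(1-\rho^2)\le\lambda/2$. The $N$-step linear Gramian is then at least $(\lambda/2)I$. Hence $N\ge n$, and any $x$ is reachable in $N$ steps with $v=0$ and energy at most $2\|x\|^2/\lambda$.

Let $x'(k)$ and $u'(k)$ be such a trajectory and input for a unit target. Time them to arrive at $k=n$, and extend them by zero to earlier times. Both are bounded by $e^{O(\ell)}$.

Use orthonormal coordinates in which $A=\operatorname{diag}(\lambda_i)$. Let $\pi_l$ be the $l$th elementary symmetric polynomial of the eigenvalues, and let $\pi_l^i$ be the same polynomial with $\lambda_i$ omitted. Both are zero outside their usual ranges of $l$. For $k\in\mathbb Z$, set
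$$S_k=\sum_{l\ge k}2^{k-l}\pi_l,\qquad S_k^i=\sum_{l\ge k}2^{k-l}\pi_l^i.$$
Then $S_{k+1}=S_{k+1}^i+\lambda_iS_k^i\le3S_k^i$. Therefore $\xi_i(k)=(-1)^kb_iS_k^i$ and $\omega(k)=(-1)^{k+1}S_{k+1}$ satisfy
$$\xi(k+1)=A\xi(k)+b\,\omega(k),\qquad\xi(n)=0,\qquad|\omega(k)|\le3|b^\top\xi(k)|.$$
Moreover, for $k<n$,
$$2^{k-n+1}\sigma^{n-1}\le|b^\top\xi(k)|\le\|\xi(k)\|\le2^{k+n}.$$

Choose $R=e^{O(\ell)}$ so that $R|b^\top\xi(k)|\ge2\max(\|x'(k)\|,|u'(k)|)$ for all $k<n$. The sum $x=x'+R\xi$ ends at the target. It solves (1) with $u=0$ and
$$v(k)=\frac{u'(k)+R\,\omega(k)}{b^\top x(k)},\qquad|v(k)|\le7.$$
There is a time $k_0\le n-N$ with $n-k_0=O(\ell)$ at which $\|x(k_0)\|^2\le\lambda$. Reach that state with the additive input, at cost at most 2, and then follow $x$. The total energy is at most $2+49(n-k_0)=O(\ell)$. ∎

**Remark 2** *(Large transients are unavoidable).* Take the vector $p$ from the proof of Proposition 2 as the target. Every trajectory from the origin to $p$ satisfies
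$$\max_k\big(|u(k)|+|v(k)|\,\|x(k)\|\big)\ge(1-\rho)\rho^{-j}.$$
For fixed $r$ and $\rho$, polynomial energy therefore forces exponentially large intermediate states.

This clarifies the relation with [1, Theorem 5]. That theorem asserts that a normalized energy is unbounded in $n$, which agrees with Proposition 2. Its proof transfers the linear bound to unit targets by treating a bound on the state as a constant. Example 1 shows that this constant cannot be uniform in $n$, and that the exponential rate does not transfer to unit targets. •

We close by showing that positive definiteness cannot simply be dropped from Theorem 2.

**Example 2** *(A symmetric network with no logarithmic saving).* Let $A=\operatorname{diag}(\frac12,-\frac12,0)$, $b=(1,1,\epsilon)^\top$ and $F=bb^\top$, with $0<\epsilon\le1/2$. Normalizing $b$ changes energies only by bounded factors, and $\lambda_{\min}(\mathcal W_1)$ has order $\epsilon^2$.

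Put $w=u+v\,b^\top x$ and $t=x_1-x_2$, with $w(-1)=0$. Then
$$b^\top x(k)=2t(k+1)+\epsilon^2w(k-1),\qquad t(k)=4t(k+2)-4w(k).$$
Suppose that $x(K)=e_3$ and that all inputs are at most $1/(10\epsilon)$ in modulus. At $k=K-1$ we have
$$|w(k)|\ge1/\epsilon,\qquad|t(k+1)|,\ |t(k+2)|\le\epsilon|w(k)|.$$
Whenever these inequalities hold, $|w(k)|\le0.3|w(k)|+\epsilon|w(k-1)|/10$. Hence $|w(k-1)|\ge7|w(k)|/\epsilon$, and the inequalities hold at $k-1$ as well. This contradicts $w(-1)=0$. Thus $E(e_3)\ge1/(100\epsilon^2)$, which is the order of the linear worst-case energy. •

## VII. Conclusions

We have shown that accessible positive definite networks, with one symmetric bilinear input and a separate additive input, have control energy polynomial in $n$, $1/\sigma$ and $\log(2+1/\delta)$. For generic weights on a connected graph with self-loops, a single tunable link suffices for accessibility. For a self-loop at the control node of a stable network, the Gramian determines the worst-case energy through its logarithm.

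The controls are open loop, and we make no claim of robustness to noise or saturation. Open problems include the optimal exponent in Theorem 1, well-conditioned indefinite networks, systems in which one signal drives both the additive and the bilinear term, and the tradeoff between energy and peak state.
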